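# Existence of Solutions for Mixed-Integer Quadratic Fractional Programming Problems: Decidability and its Limits

Claude

*Autonomous unpublished manuscript*

Nghi [J. Convex Analysis 28 (2021) 1073–1086] gave conditions of Eaves type for a ratio of two quadratic functions to attain its infimum under convex quadratic constraints. We ask whether attainment can be decided when the data are rational, the denominator is positive on the feasible set, and some of the $n$ variables are integers. Under linear constraints we prove that a finite optimal value is algebraic of degree at most $n+1$, that a solvable problem has a solution of polynomial size, and that deciding solvability is $\mathrm P^{\mathrm{NP}}$-complete. If one convex quadratic constraint is added, solvability becomes undecidable. This happens in a fixed dimension, for feasible problems with a known optimal value, and one may require either Nghi's recession hypothesis or a linear denominator. If the recession hypothesis holds on the whole recession cone and the denominator is concave, solvability is decidable for any number of convex quadratic constraints.

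*Keywords:* Quadratic fractional program, mixed-integer program, existence of solutions, Eaves Theorem, size of solutions, undecidability.

*2020 Mathematics Subject Classification:* 90C32, 90C11, 90C60, 11U05.

## 1. Introduction

We study the mixed-integer quadratic fractional programming (QFP) problem

$$(P)\qquad \text{minimize}\quad f(x):=\frac{f_1(x)}{f_2(x)}\quad\text{subject to}\quad x\in S:=\mathcal F\cap(\mathbb Z^p\times\mathbb R^{n-p}),$$

where $f_j(x)=\frac12x^TA_jx+a_j^Tx+\alpha_j$ and

$$\mathcal F:=\Big\{x\in\mathbb R^n:\ g_i(x):=\tfrac12x^TB_ix+b_i^Tx+\beta_i\le0,\ \ i=1,\dots,m\Big\}.$$

Throughout, the data of $(P)$ are rational, the matrices are symmetric, each $B_i$ is positive semidefinite, and $f_2>0$ on $S$. We call $(P)$ *solvable* if its infimum $\alpha$ is attained.

A quadratic function that is bounded below on a polyhedron attains its infimum (Frank and Wolfe [8]), and Eaves [7] expressed boundedness by two inequalities on the recession cone. Extensions to convex quadratic constraints are given in [12, 15]. Lara [14] treated a quadratic function divided by an affine one. Nghi [18] studied $(P)$ with $p=0$ and obtained necessary conditions and sufficient conditions for solvability, which simplify when $f_2$ is concave. His sufficient conditions use a hypothesis on a subcone of the recession cone $\mathcal F^\infty$. We use its strongest form:

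$$(H)\qquad b_i^Th=0\quad\text{for all }h\in\mathcal F^\infty\text{ and all }i\text{ with }B_i\ne0.$$

The goal of this line of work is a condition that is equivalent to solvability and can be checked from the data. For $p=0$, Tarski's theorem [20] guarantees that some such condition exists. With integer variables, a direction proposed in [3], there is no such guarantee.

For a constant denominator, much is known. Bounded rational problems are solvable under linear constraints [1] and, more generally, when $\mathcal F$ is the sum of a compact set and a rational polyhedral cone [2]. Del Pia and Sommerfeld [6] recently proved a converse. Del Pia, Dey and Molinaro [5] showed that a rational quadratic inequality has a mixed-integer solution of polynomial size in a rational polyhedron whenever it has one at all. On the negative side, Jeroslow [9] proved that integer programming with many quadratic constraints is undecidable.

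These results do not settle the fractional case. The value $\alpha$ may be irrational, and solvability then depends on the inequality $f_1-\alpha f_2\le0$, to which the rational theory does not apply. In this paper we determine the status of the question "is $(P)$ solvable?" for the following classes.

| Constraints | $f_2$ concave (or affine) | $f_2$ arbitrary |
|---|---|---|
| linear | $\mathrm P^{\mathrm{NP}}$-complete | $\mathrm P^{\mathrm{NP}}$-complete |
| convex quadratic, with $(H)$ | decidable | undecidable |
| convex quadratic | undecidable | undecidable |

There are two main results. Theorem 5.2 says that a solvable problem with linear constraints has a solution of polynomial size. It rests on an extension of the theorem of [5] to quadratic inequalities over a real number field, with the dimension and the degree of the field both variable. The closest earlier bounds we know of are polynomial for fixed dimension: those of Khachiyan and Porkolab [11] for convex semialgebraic sets, and [4, Lemma 3.1] for strict quadratic inequalities in integer variables over a field of fixed degree.

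Theorem 6.2 says that one nonlinear constraint suffices for every undecidable entry of the table. In contrast to [9], the difficulty does not come from feasibility. All the problems constructed are feasible and have the same known optimal value. For those satisfying $(H)$, one can even decide for every rational $\rho$ whether $f\le\rho$ at some feasible point.

Section 2 fixes notation, and Section 3 describes the integer points of the sets involved. Section 4 reduces solvability under $(H)$ to a single quadratic inequality. The main results are proved in Sections 5 and 6.

## 2. Preliminaries

Let $\mathbb N=\{0,1,\dots\}$, let $\mathbf 1$ be the all-ones vector, and put $q_\lambda:=f_1-\lambda f_2$. For nonempty $\mathcal F$ we have, by [12, Lemma 1.1],

$$\mathcal F^\infty=\{h:\ B_ih=0,\ b_i^Th\le0,\ i=1,\dots,m\}.\tag{1}$$

This cone is generated by finitely many integer vectors.

A symmetric matrix $Q$ is *copositive* if $h^TQh\ge0$ for all $h\ge0$. A *null vector* of $Q$ is a vector $h\ge0$ with $h^TQh=0$. If $Q$ is copositive, a null vector minimizes the form on the orthant, so

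$$Qh\ge0,\qquad (Qh)_i=0\ \text{ whenever }h_i>0.\tag{2}$$

By Tarski's theorem [20], quantifiers can be eliminated effectively from first-order formulas over the reals with algebraic coefficients.

We measure algebraic numbers by the absolute logarithmic Weil height $\operatorname{ht}$; see [22, Chapter 3]. It is invariant under conjugation and inversion, and $\operatorname{ht}(a/b)=\log\max(|a|,|b|)$ for coprime integers $a,b$. For a nonzero integer polynomial $F$, let $|F|$ be the sum of the absolute values of its coefficients. Then

$$\operatorname{ht}F(\gamma_1,\dots,\gamma_r)\le\log|F|+\sum_i(\deg_iF)\operatorname{ht}\gamma_i .$$

Every root of a univariate $F$ has height at most $\log|F|$. Liouville's inequality states that $\big|\log|\gamma|\big|\le D\operatorname{ht}\gamma$ for $\gamma\ne0$ of degree at most $D$.

Let $L\ge2$ be a size parameter and $\mathbb K=\mathbb Q(\xi)\subset\mathbb R$ a number field of degree $D$, where $D$, $\operatorname{ht}\xi$ and all dimensions are at most $L^{O(1)}$. We call an element of $\mathbb K$ *short* if its height is at most $L^{O(1)}$. We call a real number *moderate* if its absolute value is at most $\exp(L^{O(1)})$. These terms apply entrywise to vectors, matrices and polynomials. In each statement, the exponents in the conclusion depend only on those in the hypotheses. We use three standard facts.

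**(S1)** Sums, products and determinants formed from polynomially many short numbers are short, and so are quotients. Short numbers and their reciprocals are moderate, and moderate integers are short. The rational coordinates of a short number in the basis $1,\xi,\dots,\xi^{D-1}$ are short, by Cramer's rule applied to the conjugate equations.

**(S2)** Call a polyhedron *short* if it is defined by finitely many linear inequalities with short coefficients. A nonempty polyhedron is short if and only if it is the convex hull of finitely many short points plus the cone generated by finitely many short vectors. The proof of [19, Theorem 10.2] by Cramer's rule applies over $\mathbb K$. In particular, faces and coordinate projections of short polyhedra are short.

**(S3)** If a short quadratic function $q$ is bounded below on a nonempty short polyhedron, then its minimizers form a nonempty finite union of short polyhedra (compare [21]). Indeed, minimizers exist by [8]. A minimizer in the relative interior of a face $\Phi$ belongs to the short polyhedron $\{x\in\Phi:\nabla q(x)\perp\Phi-\Phi\}$, on which $q$ is constant. Hence there is a short minimizer, and the minimum is short.

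## 3. Integer points of the constraint sets

A *cell* is a set $C+R\mathbb N^d$, where $C\subset S$ is nonempty and compact, $0\le d\le n$, and $R$ is an integer $(n\times d)$-matrix with columns in $\mathcal F^\infty$. Every cell is contained in $S$. The next lemma combines the retraction idea of [18, Theorem 3.4] with the usual decomposition of mixed-integer polyhedra (see [5]).

**Lemma 3.1.** *Let $\mathcal F\neq\emptyset$ and let $(H)$ hold. Then $S$ is a finite union of cells with semialgebraic sets $C$, and these cells can be computed. If the constraints are linear and short, each $R$ can be taken short and each $C$ a short rational polytope.*

*Proof.* For $x\in\mathcal F$, take the point of least norm in $\mathcal F\cap(x-\mathcal F^\infty)$. We claim that these points form a bounded set. Otherwise, some sequence $x^l$ of them satisfies $\|x^l\|\to\infty$ and $x^l/\|x^l\|\to h\in\mathcal F^\infty$. If $b_i^Th=0$, then $g_i(x^l-h)=g_i(x^l)$ by (1). If $b_i^Th<0$, then $g_i$ is affine by $(H)$, and $g_i(x^l-h)\to-\infty$. Thus, for large $l$, we have $x^l-h\in\mathcal F$ and $\|x^l-h\|<\|x^l\|$, a contradiction.

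So there is an integer $N$ such that every point of $\mathcal F$ is the sum of a point of $\mathcal F$ of norm at most $N$ and a vector of $\mathcal F^\infty$. Such an $N$ can be found by Tarski's theorem. Fix integer generators of $\mathcal F^\infty$. By Carathéodory's theorem, each $x\in S$ equals $x'+Rt$, where $x'\in\mathcal F$, $\|x'\|\le N$, $t\ge0$, and $R$ consists of at most $n$ generators.

The point $x-R\lfloor t\rfloor$ lies in $S$, and its norm is bounded by a computable integer $N'$. We may therefore take for $C$ the nonempty sets

$$\{x\in\mathcal F:\ (x_1,\dots,x_p)=z,\ \|x\|_\infty\le N'\},\qquad z\in\mathbb Z^p.$$

In the linear case, (S2) provides short generators and moderate $N,N'$. □

The *rational hull* of a set of vectors is the smallest linear subspace defined over $\mathbb Q$ that contains it. As in [11], we need a quantitative form of Kronecker's theorem.

**Lemma 3.2.** *Let $h^1,\dots,h^r\in\mathbb K^d$ be short, $r\le d$, with rational hull $E$. Then $E$ has a basis of short integer vectors, and the following hold.*

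(a) *If $k\in\mathbb Z^d$ and $k+E$ contains a moderate point, then it contains a short integer point.*

(b) *Let $w\in E$, and let $\varepsilon>0$ with $1/\varepsilon$ moderate. There are moderate $s_j\ge0$ and $e\in E$ with $\|e\|\le\varepsilon$ such that $w+\sum_js_jh^j+e\in\mathbb Z^d$.*

*Proof.* We may assume $E\ne\{0\}$. Write $h^j=\sum_{l<D}\xi^lh^{j,l}$ with rational vectors $h^{j,l}$. A rational linear form vanishes at $h^j$ exactly when it vanishes at every $h^{j,l}$. So these short vectors span $E$, and $E$ has a short integer basis. Let $W$ be the matrix of this basis, with $d'$ columns.

For (a), write the moderate point as $k+Wt$ and take $k+W\lfloor t\rfloor$.

For (b), write $h^j=W\tilde h^j$ and $w=W\tilde w$. The vectors $\tilde h^j$ are short. Put $\varepsilon'=\varepsilon/\|W\|$ and consider the convex body

$$\tilde w+\{z:\|z\|\le\varepsilon'\}+\sum_j[0,T]\,\tilde h^j\ \subset\mathbb R^{d'}.$$

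The flatness theorem [10] says that a convex body in $\mathbb R^{d'}$ without integer points has width at most $\omega=O(d'^2)$ in some direction $v\in\mathbb Z^{d'}\setminus\{0\}$. Our body has width

$$2\varepsilon'\|v\|+T\sum_j|v^T\tilde h^j|$$

in the direction $v$. This exceeds $\omega$ if $\|v\|>\omega/\varepsilon'$. Otherwise $v$ is short. By the minimality of $E$, some $v^T\tilde h^j$ is nonzero, and its reciprocal is moderate by (S1). Hence a moderate $T$ makes every width exceed $\omega$. The body then contains an integer point, whose image under $W$ has the required form. □

**Lemma 3.3.** *If a short polyhedron $\Sigma\subset\mathbb R^d$ contains an integer point, then it contains a moderate integer point.*

*Proof.* Let $k\in\Sigma\cap\mathbb Z^d$. Expand each defining inequality that is active at $k$ in the basis $1,\xi,\dots,\xi^{D-1}$. This gives $D$ short rational equations satisfied by $k$. Let $U$ be the affine subspace defined by all these equations. The active inequalities hold with equality on $U$, so the short polyhedron $\Sigma\cap U$ is a neighbourhood of $k$ in $U$.

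By (S2), $k=y+\sum_{j\le r}t_jh^j$, where $y$ is moderate, $r\le d$, and the $h^j$ are short recession directions of $\Sigma\cap U$. Let $E$ be their rational hull. Since $U$ is rational, $k+E\subset U$. By Lemma 3.2(a), $k+E=k^0+E$ for a short integer vector $k^0$.

The short polyhedron $\Sigma\cap(k^0+E)$ is a neighbourhood of $k$ in $k^0+E$. It therefore contains $\dim E+1$ affinely independent short points. Let $k^*$ be their barycentre. Each defining inequality of $\Sigma$ is either constant on $k^0+E$ or has a short positive slack at $k^*$. Hence there is $\varepsilon>0$, with $1/\varepsilon$ moderate, such that $k^*+e\in\Sigma$ for all $e\in E$ with $\|e\|\le\varepsilon$. Lemma 3.2(b), with $w=k^*-k^0$, gives a moderate integer point $k^*+e+\sum_js_jh^j\in\Sigma$. □

## 4. An Eaves type criterion

Fix a cell $C+R\mathbb N^d$ and a quadratic function $q$ with real coefficients. Write

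$$q(c,k):=q(c+Rk)=q(c)+\ell(c)^Tk+k^TQk,$$

where $\ell(c)=R^T\nabla q(c)$ and $Q=\frac12R^T(\nabla^2q)R$. On the cell, Eaves' conditions read

$$(E)\qquad Q\text{ is copositive, and }\ \ell(c)^Th\ge0\ \text{ for all }c\in C\text{ and all null vectors }h.$$

If $(E)$ holds and $h$ is a null vector, then (2) gives

$$q(c,k+th)=q(c,k)+t\big(\ell(c)^Th+2k^TQh\big)\ge q(c,k)\tag{3}$$

for $c\in C$, $k\ge0$ and $t\ge0$. The removal of null directions in the next lemma is a familiar step in proofs of the Frank–Wolfe theorem; compare [5] and [16].

**Lemma 4.1.** *Assume $(E)$. There are a finite set $\mathcal N$ of null vectors and a number $M$ such that $q\ge-M$ on $C\times\mathbb R^d_+$, and every $(c,k)\in C\times\mathbb R_+^d$ with $q(c,k)\le0$ admits a decomposition*

$$k=y+\sum_{j=1}^rt_jh^j,\qquad r\le d,\quad y\ge0,\quad t_j\ge0,\quad h^j\in\mathcal N,\quad \|y\|+\sum_j\|h^j\|\le M.\tag{4}$$

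*If $Q$ is rational, one can take $\mathcal N\subset\mathbb N^d$. If $q$ and $R$ are short and $C$ is a short polytope, one can take $\mathcal N$ short and $M$ moderate. For the cells of Lemma 3.1 and $q$ with algebraic coefficients, $M$ can be computed.*

*Proof.* For each nonempty $J\subset\{1,\dots,d\}$, let $\mu_J\ge0$ be the minimum of $h^TQh$ over the vectors $h\ge0$ that vanish outside $J$ and satisfy $\mathbf 1^Th=1$. For each $J$ with $\mu_J=0$, put one minimizer into $\mathcal N$. If $Q$ is rational, choose it rational and scale it to be integral. Let $\eta$ be the least positive $\mu_J$, or $1$ if there is none.

Given $k\ge0$, start with $y=k$. As long as the support $J$ of $y$ is nonempty and $\mu_J=0$, subtract the largest multiple of the corresponding null vector that keeps $y\ge0$. Each step reduces the support. After at most $d$ steps we have $y^TQy\ge\eta\|y\|^2$. If $M_0$ bounds $|q(c)|$ and $\|\ell(c)\|$ on $C$, then (3) yields

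$$q(c,k)\ge q(c,y)\ge\eta\|y\|^2-M_0\|y\|-M_0 .$$

This bounds $q$ from below, and it bounds $\|y\|$ when $q(c,k)\le0$. The remaining assertions follow from (S3) and Tarski's theorem. □

If $Q$ is rational and $k\in\mathbb N^d$ in (4), then

$$k':=k-\sum_j\lfloor t_j\rfloor h^j\quad\text{satisfies}\quad k'\in\mathbb N^d,\quad\|k'\|\le M,\quad q(c,k')\le q(c,k).\tag{5}$$

**Lemma 4.2.** *The following are equivalent:*

(i) *$q$ is unbounded below on the cell;*

(ii) *$(E)$ fails;*

(iii) *there are $c\in C$, a nonempty index set $J$, and $h\ge0$ vanishing outside $J$, that satisfy one of the systems*

$$Q_{JJ}h_J=-\mathbf 1,\tag{6}$$

$$Q_{JJ}h_J=0,\qquad \ell(c)^Th=-1.\tag{7}$$

*If these statements hold and $C$ is a polytope, then $c$ can be taken to be a vertex. If moreover $q$, $R$ and $C$ are short, then $q(c,k)<0$ for some moderate $k\in\mathbb N^d$.*

*Proof.* Lemma 4.1 gives (i)⇒(ii).

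If $Q$ is not copositive, a minimizer $h$ of its form on the unit simplex, with support $J$, satisfies $Q_{JJ}h_J=(h^TQh)\mathbf 1$. Rescaling gives (6). If $Q$ is copositive and $(E)$ fails, then (2) gives (7) after rescaling. So (ii)⇒(iii).

Assume (iii) and put $k=\lceil th\rceil=th+e$, where $e\in[0,1]^d$ vanishes outside $J$. Then

$$q(c,k)=q(c,e)+t\big(\ell(c)^Th+2e^TQh\big)+t^2h^TQh .$$

Under (6) we have $h^TQh=-\mathbf 1^Th<0$. Under (7) the right side equals $q(c,e)-t$. In both cases $q(c,k)\to-\infty$ as $t\to\infty$, which proves (i).

Since $\ell$ is affine, a vertex can serve as $c$ when $C$ is a polytope. For short data, (S2) gives a short $h$, and a moderate $t$ then makes $q(c,k)$ negative. □

The proof also shows that $Q$ fails to be copositive exactly when (6) has a nonnegative solution for some $J$.

Let $\lambda^*\in[-\infty,+\infty]$ be the supremum of the numbers $\lambda$ satisfying

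$$h^T(A_1-\lambda A_2)h\ge0\qquad\forall h\in\mathcal F^\infty,\tag{8}$$

$$\nabla q_\lambda(x)^Th\ge0\qquad\forall x\in S,\ \ \forall h\in\mathcal F^\infty\text{ with }h^T(A_1-\lambda A_2)h=0.\tag{9}$$

For $p=0$ and $\lambda=\alpha$, these are the inequalities of [18, Theorem 4.1(d)].

**Theorem 4.3.** *Let $S\neq\emptyset$ and let $(H)$ hold.*

(a) *The function $q_\lambda$ is bounded below on $S$ if and only if (8) and (9) hold. This is the case for every $\lambda<\lambda^*$, and $\alpha\le\lambda^*$.*

(b) *For every rational $\rho<\lambda^*$ there is $N$ with the following property: if $x\in S$ and $f(x)\le\rho$, then $f(x')\le f(x)$ for some $x'\in S$ with $\|x'\|\le N$. If the constraints are linear, and the data and $\rho$ are short, then $N$ is moderate.*

(c) *$(P)$ is solvable if and only if $f(x)\le\lambda^*$ for some $x\in S$.*

*Proof.* (a) Conditions (8) and (9) imply $(E)$ on every cell, so $q_\lambda$ is bounded below by Lemmas 3.1 and 4.1. For the converse, let $x\in S$ and $h\in\mathcal F^\infty$. Apply Lemma 4.2 to a cell $\{x\}+R\mathbb N^d$ with $h\in R\mathbb R^d_+$. The other assertions hold because $q_\lambda(x)$ decreases in $\lambda$ for $x\in S$, and $q_\alpha\ge0$ on $S$ when $\alpha$ is finite.

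(b) Let $x=c+Rk$ lie in one of the cells of Lemma 3.1, and let $Q_\lambda$ be the matrix of $q_\lambda$ on that cell. The function $q_\rho$ is rational, satisfies $(E)$, and has $q_\rho(c,k)\le0$. Form (4) and (5) for $q_\rho$.

The affine function $\lambda\mapsto(h^j)^TQ_\lambda h^j$ is nonnegative near $\rho$ and vanishes at $\rho$. Hence it vanishes identically. For $\lambda=f(x)<\lambda^*$ we can therefore apply (3) to $q_\lambda$, and we obtain

$$q_\lambda(c,k')\le q_\lambda(c,k)=0.$$

So $x'=c+Rk'$ satisfies $f(x')\le f(x)$, and (5) bounds its norm.

(c) Necessity follows from $\alpha\le\lambda^*$. Conversely, let $f(x)\le\lambda^*$. If $\alpha=\lambda^*$, then $x$ is a solution. Otherwise choose a rational $\rho\in(\alpha,\lambda^*)$. By (b), $\alpha$ is the infimum of $f$ on a compact subset of $S$, so it is attained. □

**Example 4.4.** Let $f(x)=(x_1^2-2x_1x_2)/(x_1^2+x_2^2)$ and $\mathcal F=\{x\in\mathbb R^2:x_1\ge1\}$. For every $p$ we have $\alpha=\lambda^*=(1-\sqrt5)/2$, the least eigenvalue of the numerator. This value is taken exactly where $x_2=\frac{1+\sqrt5}2x_1$. So $(P)$ is solvable for $p\le1$ and not for $p=2$. □

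**Corollary 4.5.** *Consider the instances of $(P)$ that satisfy $(H)$.*

(i) *The solvable instances form a recursively enumerable set.*

(ii) *Given a rational $\rho$, one can decide whether $f(x)\le\rho$ for some $x\in S$.*

(iii) *If $A_2$ is negative semidefinite, one can decide whether $(P)$ is solvable.*

*Proof.* Compute the cells of Lemma 3.1. This also decides whether $S$ is empty, so assume it is not. Condition $(E)$ for $q_\lambda$ on all the cells is a first-order formula in $\lambda$. Hence $\lambda^*$ is infinite or algebraic, and it can be computed. If it is infinite, Theorem 4.3(c) decides solvability. Otherwise, run through all values of the integer variables and test $q_{\lambda^*}\le0$ by Tarski's theorem. This proves (i).

Now let $q$ have algebraic coefficients and a rational matrix $Q$ on each cell. We can decide whether $q\le0$ somewhere on $S$. Indeed, if $(E)$ fails on a cell, the answer is yes. Otherwise (5) reduces the question to finitely many values of $k$.

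Taking $q=q_\rho$ proves (ii). For (iii), Lemma 4.2 applied to $f_2$ shows that $R^TA_2R$ is copositive. It is also negative semidefinite, hence zero. So the matrices $Q$ of $q_{\lambda^*}$ are rational, and we may take $q=q_{\lambda^*}$. □

## 5. Problems with linear constraints

For a general denominator, the null vectors of $q_{\lambda^*}$ may be irrational, and (5) is no longer available. The following theorem replaces it. The case $\mathbb K=\mathbb Q$ with a weak inequality is the theorem of [5].

**Theorem 5.1.** *Let $\mathcal F$ be a short rational polyhedron and $q$ a short quadratic function over $\mathbb K$. If $q(x)\le0$ for some $x\in S$, then this holds for some short $x\in S$. The same is true for the inequality $q(x)<0$.*

*Proof.* Let $x=c+Rk$ satisfy the given inequality, in a cell of Lemma 3.1. After deleting columns of $R$, we may assume $k\ge\mathbf 1$. It suffices to satisfy the inequality with some $c'\in C$ and a moderate $k'\in\mathbb N^d$, because (S3) then gives a short minimizer of $q(\cdot,k')$ on $C$. By Lemma 4.2 we may assume $(E)$.

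Take $\mathcal N$ and $M$ from Lemma 4.1. Enlarge $M$, keeping it moderate, so that:

- $M\ge\max\{2,d,\operatorname{diam}C\}$;
- for $h\in\mathcal N$ and each vertex $v$ of $C$, the entries of $h$ and $Qh$ and the number $\ell(v)^Th$ are either zero or at least $1/M$;
- $|q(c',y)-q(c'',y)|\le M(1+\|y\|)\|c'-c''\|$ for all $c',c''\in C$ and all $y$.

*Step 1: separation of scales.* Decompose $k$ as in (4), and put $\Theta=2M^4$. One of the intervals $(\Theta^i,\Theta^{i+1}]$, $0\le i\le d$, contains no $t_j$. Its left endpoint $\tau$ is moderate. Absorb the terms with $t_j\le\tau$ into $y$ and renumber the others. Then

$$k=y+\sum_{j=1}^rt_jh^j,\qquad y\ge0,\qquad\|y\|\le M\tau,\qquad t_j>\Theta\tau .$$

If $r=0$, then $k$ is moderate and we are done. Assume $r\ge1$.

*Step 2: making $q$ constant along the $h^j$.* By (3),

$$0\ge q(c,k)=q(c,k-t_jh^j)+t_j\big(\ell(c)^Th^j+2k^TQh^j\big).$$

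The first term on the right is at least $-M$. Hence

$$\ell(c)^Th^j+2k^TQh^j\le M/\Theta<1/M^2 .$$

Both summands are nonnegative. Since $k\ge\mathbf 1$, it follows that $Qh^j=0$.

The affine function $\psi(c'):=\sum_j\ell(c')^Th^j$ is nonnegative on $C$. At each vertex it is zero or at least $1/M$, and $\psi(c)<1/M$. Write $c$ as a convex combination of vertices. Those with $\psi>0$ have total weight at most $M\psi(c)<1$. So the face $C_1:=\{c'\in C:\psi(c')=0\}$ is nonempty and contains a point $c_1$ with $\|c-c_1\|\le M^2\psi(c)$.

Each $\ell(\cdot)^Th^j$ vanishes on $C_1$. Therefore

$$q(c',k'+sh^j)=q(c',k')\qquad(c'\in C_1,\ k'\in\mathbb R^d,\ s\in\mathbb R).\tag{10}$$

Consequently,

$$q(c_1,k)=q(c_1,y)\le q(c,y)+2M^4\tau\,\psi(c)\le q(c,y)+\sum_jt_j\,\ell(c)^Th^j=q(c,k).$$

So $(c_1,k)$ also satisfies the given inequality.

*Step 3: passing to the rational hull.* Let $E$ be the rational hull of $h^1,\dots,h^r$. Since $y\in k+E$, Lemma 3.2(a) gives a short integer vector $k^0\in k+E$. The polyhedron

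$$\Pi:=C_1\times\big((k^0+E)\cap\mathbb R^d_+\big)$$

is short and contains $(c_1,k)$. By (S3), $q$ has a short minimum $\mu\le0$ on $\Pi$, attained at a short point $(c^*,k^*)$.

Suppose $\mu<0$. Choose $\varepsilon\in(0,1/M]$, with $1/\varepsilon$ moderate, such that $q(c^*,k^*+e)<0$ whenever $\|e\|\le\varepsilon$. Lemma 3.2(b), with $w=k^*-k^0+\sum_jh^j$, gives a moderate integer vector

$$k'=k^*+\sum_j(1+s_j)h^j+e,\qquad s_j\ge0,\quad e\in E,\quad\|e\|\le\varepsilon .$$

Vectors of $E$ vanish outside the union of the supports of the $h^j$. On that union, the entries of $\sum_jh^j$ are at least $1/M$. Hence $k'\ge0$, and (10) gives $q(c^*,k')=q(c^*,k^*+e)<0$.

Suppose $\mu=0$. Then $q(c_1,k)=0$, so the given inequality is the weak one. By (S3), $(c_1,k)$ lies in a short polyhedron consisting of minimizers of $q$ on $\Pi$. Apply Lemma 3.3 to its projection onto the $k$-coordinates. This gives $c'\in C_1$ and a moderate $k'\in\mathbb N^d$ with $q(c',k')=0$. □

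We can now prove the first main result.

**Theorem 5.2.** *Suppose that all constraints of $(P)$ are linear, and let $L$ be the binary length of the data.*

(a) *If $\alpha$ is finite, it is algebraic of degree at most $n+1$ and height at most $L^{O(1)}$.*

(b) *If $(P)$ is solvable, it has a solution whose coordinates lie in $\mathbb Q(\alpha)$ and have height at most $L^{O(1)}$. In particular, this solution has norm at most $2^{L^{O(1)}}$.*

(c) *Deciding whether $(P)$ is solvable is $\mathrm P^{\mathrm{NP}}$-complete. It remains so if $f_2$ is required to be affine.*

*Proof.* We begin with an observation. Let $Q$ and $\ell(c)$ be of order $d$ and depend affinely on $\lambda$, with short rational coefficients. A linear system has a nonnegative solution exactly when it has a nonnegative basic solution. By Cramer's rule, this depends only on the signs of the minors of its augmented matrix. For (6) and (7), these minors are polynomials in $\lambda$ of degree at most $d$ with short rational coefficients. Thus:

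$(*)$ If the solvability of (6) or (7) is not constant near $\lambda_0$, then $\lambda_0$ is algebraic of degree at most $d$ and height at most $L^{O(1)}$.

(a) By Lemmas 3.1 and 4.2, the boundedness of $q_\lambda$ on $S$ is governed by finitely many such systems. So $\lambda^*$, if finite, has degree at most $n$ and height at most $L^{O(1)}$. This settles the case $\alpha=\lambda^*$.

Let $\alpha<\lambda^*$. We claim that there are $x^0\in S$ and a short rational $\rho$ with $f(x^0)\le\rho<\lambda^*$. If $\lambda^*=+\infty$, take a short rational $x^0\in S$ and $\rho=f(x^0)$. Otherwise, Theorem 5.1 over $\mathbb K=\mathbb Q(\lambda^*)$ gives a short $x^0\in S$ with $q_{\lambda^*}(x^0)<0$. The number $\lambda^*-f(x^0)$ is short and positive, so its reciprocal is moderate. The claim follows.

By Theorem 4.3(b), $(P)$ now has a solution $\bar x$ whose norm is at most a moderate integer $N$. It lies in the short rational polytope

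$$\{x\in\mathcal F:\ x_i=\bar x_i\ (i\le p),\ \|x\|_\infty\le N\}\subset S,$$

and hence in a simplex spanned by at most $n+1$ of its vertices. In barycentric coordinates on this simplex, $q_\lambda$ is a quadratic form whose matrix is affine in $\lambda$ with short rational coefficients. This matrix is copositive exactly when $\lambda\le\alpha$. So $(*)$, applied to (6), proves (a).

(b) The solutions of $(P)$ are the points of $S$ with $q_\alpha\le0$. By (a), Theorem 5.1 applies with $\mathbb K=\mathbb Q(\alpha)$.

(c) For rational $\rho$, the question whether $q_\rho\le0$ somewhere on $S$ is in NP [5], and so is the question whether $S\ne\emptyset$. Let $\alpha'$ be the optimal value after adding the constraint $\|x\|_\infty\le N$, where $N$ is the bound in (b). Then $(P)$ is solvable if and only if $\alpha$ is finite and $\alpha=\alpha'$.

Apply (a) to both problems. By Liouville's inequality, finite values $\alpha$ and $\alpha'$ are moderate, and they are either equal or differ by at least $\exp(-L^{O(1)})$. Polynomially many oracle calls therefore detect infinite values and, by bisection, decide whether $\alpha=\alpha'$.

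For hardness we use Krentel's theorem [13]: it is $\mathrm P^{\mathrm{NP}}$-complete to decide whether the lexicographically largest satisfying assignment $(z_1,\dots,z_s)$ of a Boolean formula has $z_s=1$. Express the formula by linear inequalities in binary variables, add a variable $t\ge0$, and minimize

$$-\sum_{i=1}^s2^{s-i}z_i+\frac{1-z_s}{1+t}.$$

This is a quadratic function divided by $1+t$. Its infimum is attained exactly when the largest satisfying assignment exists and has $z_s=1$. □

## 6. Problems with one convex quadratic constraint

A fractional objective with rational data can impose irrational linear equations on its minimizers. We exploit this through the quadratic forms that Hermite used to count real roots.

**Lemma 6.1.** *For arbitrarily large $D$ there are an algebraic number $\theta<0$ of degree $D$ and rational quadratic forms $\varphi_1,\varphi_2$ in $u=(u_0,\dots,u_{D-1})$ with the following properties:*

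(i) *$\varphi_2$ is positive definite, and $\varphi_2(u)\ge u_0^2/D$;*

(ii) *$\varphi_1(u)\ge\theta\varphi_2(u)$, with equality if and only if $u=u_0(1,\theta,\dots,\theta^{D-1})$;*

(iii) *in the case of equality, $\varphi_2(u)=u_0^2$.*

*Proof.* Let $2D+1$ be prime. The numbers $2\cos\frac{2\pi j}{2D+1}$, $1\le j\le D$, form a complete set of conjugates. Order them as $\theta_1<\dots<\theta_D$ and put $\theta=\theta_1$, which is negative.

Let $V$ be the invertible matrix with columns $(1,\theta_i,\dots,\theta_i^{D-1})^T$. With $z=V^{-1}u$, define

$$\varphi_1(u)=\sum_i\theta_iz_i^2,\qquad\varphi_2(u)=\sum_iz_i^2 .$$

The entries of $H_0=VV^T$ and $H_1=V\operatorname{diag}(\theta_i)V^T$ are power sums of the $\theta_i$, hence rational. The matrices of $\varphi_1$ and $\varphi_2$ are $H_0^{-1}H_1H_0^{-1}$ and $H_0^{-1}$, so both forms are rational. Properties (i)–(iii) follow from $u_0=\sum_iz_i$ and $\varphi_1-\theta\varphi_2=\sum_i(\theta_i-\theta)z_i^2$. □

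We call $u$ *aligned* if equality holds in (ii). The second main result is the following.

**Theorem 6.2.** *Let $\mathcal W$ be a recursively enumerable set of positive integers. There are problems $(P_\nu)$, $\nu=1,2,\dots$, of the form $(P)$ such that:*

(a) *they differ only in the right-hand side $\nu$ of one linear equation;*

(b) *exactly one constraint is nonlinear;*

(c) *they are all feasible and have the same algebraic optimal value, and $f_2$ is bounded below on $\mathcal F$ by a positive constant;*

(d) *$(P_\nu)$ is solvable if and only if $\nu\in\mathcal W$.*

*In addition, either one of the following can be required:*

(I) *$(H)$ holds and $f_2$ is a positive definite quadratic form;*

(II) *$f_2$ is linear.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem and Skolem's reduction to degree two (see [17]), there are integer polynomials $F_1,\dots,F_s$ of degree at most two in variables $k_1,\dots,k_{r-1}$ such that

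$$\nu\in\mathcal W\iff F_1,\dots,F_s\text{ have a common integer zero with }k_1=\nu.\tag{11}$$

We use two further variables $k_0$ and $k_r$, which do not occur in the $F_l$. All products $k_ik_j$ will be packed into one square by a Kronecker substitution.

Put $e_i=2^i-1$ for $0\le i\le r$. Then $e_0=0$, and the sums $e_i+e_j$ with $i\le j$ are pairwise distinct. Apply Lemma 6.1 with $D>2e_r$.

The variable $u$ consists of blocks $u^i$ $(0\le i\le r)$ and $u^{ij}$ $(0\le i\le j\le r)$, each ranging over $\mathbb Z\times\mathbb R^{D-1}$. Denote the integer coordinates by $k_i=u^i_0$ and $w_{ij}=u^{ij}_0$. Let $\Phi_1(u)$ and $\Phi_2(u)$ be the sums of $\varphi_1$ and $\varphi_2$ over all blocks. Let $\widetilde F_l$ be the affine function obtained from $F_l$ by replacing each product $k_ik_j$ by $w_{ij}$. With $\epsilon_{ii}=1$ and $\epsilon_{ij}=2$ for $i<j$, put

$$\Delta(u)=\sum_l\widetilde F_l(u)^2,\qquad X(u)=\sum_iu^i_{e_i},\qquad Y(u)=\sum_{i\le j}\epsilon_{ij}\,u^{ij}_{e_i+e_j}.$$

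Thus $X$ and $Y$ are rational linear forms. If all blocks are aligned, then $X=\sum_ik_i\theta^{e_i}$ and

$$Y-X^2=\sum_{i\le j}\epsilon_{ij}(w_{ij}-k_ik_j)\,\theta^{e_i+e_j}.\tag{12}$$

The powers of $\theta$ in (12) are linearly independent over $\mathbb Q$.

Given integers $k_1=\nu,k_2,\dots,k_r$, define a point $u[k]$ as follows. Put $k_0=-\lfloor\sum_{i\ge1}k_i\theta^{e_i}\rfloor$ and $w_{ij}=k_ik_j$, and align all blocks. At this point,

$$0\le X<1,\qquad Y=X^2,\qquad\Delta=\sum_lF_l(k)^2,\qquad \Phi_2\in\mathbb Z,\qquad\Phi_2\ge k_r^2.\tag{13}$$

*Case (I).* Let $(P_\nu)$ be the problem

$$\text{minimize}\quad\frac{\Phi_1+\Delta+Y-X^2}{\Phi_2}\qquad\text{subject to}\quad X^2\le Y,\quad Y\le1,\quad k_1=\nu .$$

The denominator is positive definite and at least $1/D$ on $\mathcal F$. Since $0\le Y\le1$ on $\mathcal F$, the form $Y$ vanishes on $\mathcal F^\infty$. This is $(H)$. On $\mathcal F$ we have

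$$f-\theta=\frac{(\Phi_1-\theta\Phi_2)+\Delta+(Y-X^2)}{\Phi_2},$$

and the three terms in the numerator are nonnegative.

By (13), $u[k]$ is feasible and $f(u[k])=\theta+\sum_lF_l(k)^2/\Phi_2$. Letting $k_r\to\infty$ with $k_1,\dots,k_{r-1}$ fixed shows that the optimal value is $\theta$. If $\nu\in\mathcal W$, this value is attained, by (11).

Conversely, suppose $f(u)=\theta$ at a feasible point. Then all blocks are aligned, $\Delta=0$ and $Y=X^2$. By (12), $w_{ij}=k_ik_j$ for all $i\le j$. Hence $F_l(k)=\widetilde F_l(u)=0$ for every $l$, and $\nu\in\mathcal W$.

*Case (II).* Add a continuous block $v\in\mathbb R^D$ and an integer variable $\zeta$. Put $\Psi_j=\Phi_j(u)+\varphi_j(v)$ for $j=1,2$, and let $(P_\nu)$ be the problem

$$\text{minimize}\quad\frac{\Psi_1+\Delta}{Y+\zeta}\qquad\text{subject to}\quad\Psi_2\le Y+\zeta,\quad v_0=X,\quad k_1=\nu .$$

The denominator is linear and at least $1/D$ on $\mathcal F$. Since $\theta<0$,

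$$f-\theta=\frac{(\Psi_1-\theta\Psi_2)+\Delta+|\theta|\,(Y+\zeta-\Psi_2)}{Y+\zeta},$$

again with three nonnegative terms. If all blocks, including $v$, are aligned, then Lemma 6.1(iii) gives

$$Y+\zeta-\Psi_2=(Y-X^2)+\big(\zeta-\Phi_2(u)\big),\qquad\zeta-\Phi_2(u)\in\mathbb Z.\tag{14}$$

Take $u=u[k]$, let $v$ be aligned with $v_0=X$, and put $\zeta=\Phi_2(u)$. By (13) and (14), this point is feasible, $Y+\zeta\ge k_r^2$, and

$$f=\theta+\frac{\sum_lF_l(k)^2}{Y+\zeta}.$$

As before, the optimal value is $\theta$, and it is attained if $\nu\in\mathcal W$.

Conversely, suppose $f=\theta$ at a feasible point. Then all blocks are aligned, $\Delta=0$, and $Y-X^2$ is an integer by (14). Now (12) gives $w_{ij}=k_ik_j$ for all $(i,j)\ne(0,0)$. Since $k_0$ does not occur in the $F_l$, we conclude that $\nu\in\mathcal W$. □

**Corollary 6.3.** *In each of the classes (I) and (II), for problems with one nonlinear constraint and suitable fixed $n$, $p$ and $m$, solvability is undecidable. In these classes no computable function of the data bounds the least norm of a solution. Among all instances satisfying $(H)$, solvability is many-one equivalent to the halting problem.*

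*Proof.* Take for $\mathcal W$ a complete recursively enumerable set. This gives undecidability. A computable bound would leave finitely many values of the integer variables, and Tarski's theorem would then decide whether $f=\theta$ at a feasible point. The last assertion follows from Corollary 4.5(i). □

**Remark 6.4.** In case (I), the points $u[k]$ satisfy $f\to\theta$ and $f_2\to\infty$ as $k_r\to\infty$. So $q_\lambda$ is unbounded below for $\lambda>\theta$. By Theorem 4.3(a), the Eaves inequalities (8) and (9) hold exactly for $\lambda\le\theta$, whatever the value of $\nu$. Every rational level can be tested by Corollary 4.5(ii). The undecidability is thus located at the irrational level $\lambda^*=\theta$.

## 7. Conclusions

For rational mixed-integer QFP problems with linear constraints, a solution of polynomial size exists whenever any solution does, and solvability is $\mathrm P^{\mathrm{NP}}$-complete (Theorem 5.2). With convex quadratic constraints, the hypothesis $(H)$ and a concave denominator together make solvability decidable (Corollary 4.5). If either assumption is dropped, no necessary and sufficient condition for solvability can be checked by an algorithm, even when only one constraint is nonlinear (Theorem 6.2).

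The negative results use both integer and continuous variables, as well as a nonconstant denominator. They make no assertion about pure integer problems or about quadratic objectives.

## References

[1] B. Bank, R. Hansel: *Stability of mixed-integer quadratic programming problems*, Math. Program. Study 21 (1984) 1–17.

[2] B. Bank, R. Mandel: *Parametric Integer Optimization*, Akademie-Verlag, Berlin (1988).

[3] D. P. Bertsekas, P. Tseng: *Set intersection theorems and existence of optimal solutions*, Math. Program. 110 (2007) 287–314.

[4] *Cubic integer programming: unboundedness and the size of optimal solutions*, preprint, arXiv:2612.15838 (2026).

[5] A. Del Pia, S. S. Dey, M. Molinaro: *Mixed-integer quadratic programming is in NP*, Math. Program. 162 (2017) 225–240.

[6] A. Del Pia, B. Sommerfeld: *Frank-Wolfe theorems for mixed integer quadratic optimization*, preprint, arXiv:2611.15055 (2026).

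[7] B. C. Eaves: *On quadratic programming*, Manage. Sci. 17 (1971) 698–711.

[8] M. Frank, P. Wolfe: *An algorithm for quadratic programming*, Naval Res. Logist. Quart. 3 (1956) 95–110.

[9] R. G. Jeroslow: *There cannot be any algorithm for integer programming with quadratic constraints*, Oper. Res. 21 (1973) 221–224.

[10] R. Kannan, L. Lovász: *Covering minima and lattice-point-free convex bodies*, Ann. of Math. 128 (1988) 577–602.

[11] L. Khachiyan, L. Porkolab: *Integer optimization on convex semialgebraic sets*, Discrete Comput. Geom. 23 (2000) 207–224.

[12] D. S. Kim, N. N. Tam, N. D. Yen: *Solution existence and stability of quadratically constrained convex quadratic programs*, Optim. Letters 6 (2012) 363–373.

[13] M. W. Krentel: *The complexity of optimization problems*, J. Comput. System Sci. 36 (1988) 490–509.

[14] F. Lara: *Quadratic fractional programming under asymptotic analysis*, J. Convex Analysis 26 (2019) 15–32.

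[15] Z. Q. Luo, S. Zhang: *On extensions of the Frank-Wolfe theorems*, Comput. Optim. Appl. 13 (1999) 87–110.

[16] J. E. Martínez-Legaz, D. Noll, W. Sosa: *Non-polyhedral extensions of the Frank and Wolfe theorem*, in: Splitting Algorithms, Modern Operator Theory, and Applications, Springer, Cham (2019) 309–329.

[17] Yu. V. Matiyasevich: *Hilbert's Tenth Problem*, MIT Press, Cambridge (1993).

[18] T. V. Nghi: *An Eaves type theorem for quadratic fractional programming problems and its applications*, J. Convex Analysis 28 (2021) 1073–1086.

[19] A. Schrijver: *Theory of Linear and Integer Programming*, Wiley, Chichester (1986).

[20] A. Tarski: *A Decision Method for Elementary Algebra and Geometry*, University of California Press, Berkeley (1951).

[21] S. A. Vavasis: *Quadratic programming is in NP*, Inform. Process. Letters 36 (1990) 73–77.

[22] M. Waldschmidt: *Diophantine Approximation on Linear Algebraic Groups*, Springer, Berlin (2000).
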